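# Performance Limits of Diffusion Leaky Zero Attracting LMS With a Time-Varying Leaky Factor at Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A time-varying leaky factor has been suggested as the next improvement of the leaky zero attracting diffusion least-mean-square (LZA-DLMS) algorithms. This paper bounds what such a factor can achieve. The criterion is the steady state mean-square deviation (MSD) to first order in the step-size $\mu$, for independent Gaussian regressors and a fixed nonzero system. The factor may be any bounded causal function of the data, and it may even know the system. We use units in which DLMS with $M$ taps has MSD $M$. Without the attractor, a nonnegative factor saves at most $1/2$, whatever the filter length and the input eigenvalue spread $\kappa$. This constant cannot be lowered below $(\ln2)/2$. For factors of either sign we find the optimal saving exactly, and its supremum at spread $\kappa$ is $(\ln\kappa)/(2\pi)$ up to an additive $3/2$. With an attractor of strength $O(\mu^{3/2})$ and white input, a nonnegative factor saves at most $0.295$. In contrast, we construct a colored input and a sparse system for which nonnegative leakage and the $l_1$ attractor each save less than one unit alone, but together reduce the MSD to $O(\sqrt M)$.

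## I. INTRODUCTION

Diffusion LMS (DLMS) lets the nodes of a network estimate a common vector through local exchanges [1]. For small step-sizes its steady state MSD is known, and when the nodes share one input correlation structure, every tap contributes the same amount [2], [3]. Two modifications of its update are common. Leakage shrinks the weight vector and is used with poorly conditioned inputs [4], [5]. Zero attraction pulls individual taps towards zero and is used with sparse systems [6], [7].

Shi and Zhao [8] combined the two in the LZA-DLMS algorithm and its reweighted version, LRZA-DLMS. They analyzed a constant positive leaky factor under white input, reported gains in simulations with colored input, and named a time-varying leaky factor as the next step. Particular time-varying rules exist for a single filter. The circular-leaky algorithm removes the bias of leakage [9], and the variable leaky algorithm is aimed at high eigenvalue spread [10]. These works each study a given rule. We know of no earlier bound that holds for all rules.

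This paper provides such bounds for bounded causal rules. They concern the steady state as $\mu\to0$, with independent Gaussian regressors and with the system, network and noise levels fixed.

- Without the attractor, a nonnegative leaky factor saves at most half the error of one tap (Theorem 1).
- Without the attractor, a factor of either sign has an explicit optimal saving. At best it grows like $(\ln\kappa)/(2\pi)$ (Theorem 2).
- Corresponding limits hold with an attractor of strength $O(\mu^{3/2})$, if the inputs of the zero taps are white and uncorrelated with the other inputs (Theorem 3).
- For a suitable colored input and system, LZA-DLMS beats each of its two ingredients by an unbounded factor (Theorem 4).

Several tools are borrowed. The reduction to the network centroid follows [3]. Describing a singularly controlled process by two occupation measures is standard [11], as is the use of a reflecting barrier in one dimension [12]. The limit problem behind Theorem 2 is a cheap control problem in the sense of [13], and we maximize its value with a theorem of Leinster and Meckes [14]. Appendix B uses the Föllmer drift [15]. In batch regression, it is known that a ridge term can help the $l_1$ penalty under correlated designs [16].

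Section II defines the algorithms, Section III derives the limits, and Section IV gives the example. Section V concludes.

*Notation:* Table I lists the notation. The letter $C$ denotes constants that do not depend on $\mu$.

TABLE I. MATHEMATICAL NOTATION

| Symbol | Description |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm |
| $(\cdot)_+$ | Entrywise positive part |
| $\phi,\ \Phi$ | Standard normal density and distribution function |
| $w_S,\ R_S$ | Restrictions of $w_o$ and $R$ to a set $S$ of taps |

## II. ALGORITHMS WITH A TIME-VARYING LEAKY FACTOR

Node $k\in\{1,\dots,N\}$ observes a row regressor $u_{k,i}$ and the signal

$$d_k(i)=u_{k,i}w_o+v_k(i),\qquad w_o\in\mathbb R^M\setminus\{0\}.\tag{1}$$

Starting from $w_{k,0}=0$, the network runs the adapt-then-combine recursion

$$\begin{aligned}\varphi_{k,i}&=(1-\mu\gamma_{k,i})w_{k,i-1}+\mu u_{k,i}^T\big(d_k(i)-u_{k,i}w_{k,i-1}\big)-\rho\, g[w_{k,i-1}],\\ w_{k,i}&=\sum_l a_{l,k}\varphi_{l,i}.\end{aligned}\tag{2}$$

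Here $\rho\ge0$, and $g(t)=\operatorname{sign}(t)/(1+\varepsilon|t|)$ acts entrywise, with $\varepsilon\ge0$ fixed. For a constant leaky factor, (2) is the unified model (18) of [8]. The case $\varepsilon=0$ is LZA-DLMS, and $\varepsilon>0$ is LRZA-DLMS.

A *rule* specifies, for each $\mu$, the factors $\gamma_{k,i}$ as measurable functions of all network data up to and including time $i$. It may use $w_o$ and the data statistics. We require only that $|\gamma_{k,i}|\le K$ for some constant $K$ that does not depend on $\mu$. The rule is *nonnegative* if all $\gamma_{k,i}\ge0$.

**Remark 1.** Access to $w_o$ makes the lower bounds stronger. The rules that attain them below use this access. They show sharpness and are not proposed for implementation.

## III. PERFORMANCE ANALYSIS

The following assumptions hold throughout.

**Assumption 1.** The matrix $\Gamma=[a_{l,k}]$ is nonnegative and primitive, and $\mathbf 1^T\Gamma=\mathbf 1^T$. Its Perron vector $p$ satisfies $\Gamma p=p$ and $\mathbf 1^Tp=1$.

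**Assumption 2.** All regressors and noise samples are independent, zero-mean and Gaussian. The noise $v_k(i)$ has variance $\sigma_k^2>0$. The regressor $u_{k,i}$ has covariance $s_kR$, where $R>0$, $s_k>0$, and we normalize $\sum_kp_ks_k=1$.

Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $R$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. Scaling all data only rescales $\mu$ and $\gamma_{k,i}$, so we take white input to mean $R=I$.

With $\mathrm{MSD}_i=\frac1N\sum_kE\|w_{k,i}-w_o\|^2$, define

$$\mathrm{MSD}=\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\mathrm{MSD}_i,\qquad \eta^2=\frac\mu2\sum_kp_k^2s_k\sigma_k^2,\tag{3}$$

$$J=\liminf_{\mu\to0}\ \mathrm{MSD}/\eta^2.\tag{4}$$

DLMS has $J=M$. We let $\rho/(\mu\eta)\to\beta\in[0,\infty)$, so $\beta=0$ covers the algorithm without an attractor. Write $J_+$ for the infimum of $J$ over nonnegative rules, and $J_\pm$ for the infimum over all rules. All our upper bounds on $J$ also hold with $\limsup$ in (4).

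### A. STEADY STATE MODEL

We treat two cases together.

- *Case I:* $\beta=0$, the matrix $R$ is arbitrary, and $S$ is the set of all taps.
- *Case II:* $\beta\ge0$, the set $S$ is the support of $w_o$, and $R=\operatorname{diag}\{R_S,I\}$ after reordering the taps.

Put $h=\beta R_S^{-1}g[w_S]$ and

$$\bar w_i=\sum_kp_kw_{k,i},\qquad x_i=\frac{\bar w_i-w_o}{\eta},\qquad y_i=(x_i)_S+h.$$

Let $V(\beta)$ be the second moment of the density proportional to $e^{-t^2/2-\beta|t|}$. For a function $f$ of $y\in\mathbb R^S$, let

$$\mathcal Lf=\operatorname{Tr}(R_S\nabla^2f)-y^TR_S\nabla f.\tag{5}$$

**Lemma 1.** In Case I or II, suppose that $\mathrm{MSD}/\eta^2\to J^*<\infty$ along a sequence $\mu\to0$. Then there is a probability measure $\pi$ on $\mathbb R^S$ such that

$$J^*\ge\int\|y-h\|^2d\pi+(M-|S|)V(\beta),\tag{6}$$

and the following statements hold.

(a) $\int\mathcal Lf\,d\pi=0$ for every polynomial $f$ of degree at most two with $w_S^T\nabla f\equiv0$.

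(b) If the rule is nonnegative, there is a finite measure $\nu\ge0$ with finite first moment such that

$$\int\mathcal Lf\,d\pi=\int w_S^T\nabla f\,d\nu\tag{7}$$

for all polynomials $f$ of degree at most two. Moreover, $\int w_S^T\nabla f\,d\nu\le1$ for every smooth $f$ with $\|\nabla f\|\le C(1+\|y\|)$ and $\mathcal Lf\le1$.

(c) Let $\gamma_{k,i}=\eta\,q(y_{i-1})$ with $q$ bounded and continuous. Such a rule always has $\mathrm{MSD}=O(\mu)$. For it, (6) is an equality, $\pi$ has a finite fourth moment, and

$$\int(\mathcal Lf-q\,w_S^T\nabla f)\,d\pi=0\tag{8}$$

for every smooth $f$ whose second derivatives grow at most quadratically.

The proof is in Appendix A. It makes no assumption on the distribution of the weights.

The next two subsections concern Case I. There we use an orthonormal eigenbasis of $R$, with signs chosen so that the coordinates $c=(c_j)$ of $w_o$ are nonnegative. We put $b_j=c_j/\lambda_j$.

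### B. NONNEGATIVE LEAKY FACTORS

Let

$$G_w=\max_{a>0}\frac{a\,\phi(a)}{\Phi(a)}=0.2945\ldots$$

**Theorem 1.** Let $\beta=0$.

(a) For every $R$ and $w_o$, we have $J_+\ge M-\frac12$.

(b) If $R=I$, then $J_+=M-G_w$.

(c) For every $\delta>0$ there are $M$, $R$ and $w_o$ with $J_+\le M-\frac12\ln2+\delta$.

*Proof.* (a) We may assume that $J<\infty$, and apply Lemma 1 along a sequence attaining (4). Let $\theta$ be the mass of $\nu$ and $\alpha$ its barycenter, with $\alpha=0$ if $\theta=0$. Taking $f=\sum_jy_j^2/(2\lambda_j)$ in (7) gives

$$M-\int\|y\|^2d\pi=\theta\, b^T\alpha.\tag{9}$$

To bound the right side, fix a vector $z\ge0$ and define

$$z_t=e^{-Rt}z,\qquad e_t(y)=\exp\big(z_t^Ty-\tfrac12\|z_t\|^2\big),\qquad \psi=\int_0^\infty(e_t-1)\,dt.$$

Differentiation shows that $\mathcal Le_t=\partial_te_t$. Hence

$$\mathcal L\psi=1-e_0\le1,\qquad c^T\nabla\psi=\int_0^\infty (c^Tz_t)\,e_t\,dt\ge0.$$

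The function $\psi$ grows too fast for Lemma 1, so we truncate it. For $s>0$ we have $s-1-\ln s\ge0$ and $s\le2(s-1-\ln s)+2$. Therefore

$$\|\nabla\psi\|\le2\|z\|\int_0^\infty(e_t-1-\ln e_t)\,dt+2\int_0^\infty\|z_t\|\,dt\le2\|z\|\psi+C(1+\|y\|).$$

Let $\omega_L$ be smooth and concave, with slope $1$ on $(-\infty,L]$ and slope $0$ on $[L+1,\infty)$. The gradient of $f=\omega_L(\psi)$ then grows at most linearly, and

$$\mathcal Lf=\omega_L'(\psi)\,\mathcal L\psi+\omega_L''(\psi)\,\nabla\psi^TR\nabla\psi\le1.$$

Lemma 1(b) and Fatou's lemma, as $L\to\infty$, give $\int c^T\nabla\psi\,d\nu\le1$. Each $e_t$ is convex, so Jensen's inequality yields

$$\theta\int_0^\infty (c^Tz_t)\,e_t(\alpha)\,dt\le1\qquad\text{for every }z\ge0.\tag{10}$$

Now choose $z=2\alpha_+$. Then

$$\ln e_t(\alpha)=2\sum_j(\alpha_j)_+^2\big(e^{-\lambda_jt}-e^{-2\lambda_jt}\big)\ge0.$$

Since $\int_0^\infty c^Tz_t\,dt=b^Tz$, inequality (10) gives $2\theta\, b^T\alpha_+\le1$. With (9) and (6), this proves (a).

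(b) Choose the basis so that $c=(\|w_o\|,0,\dots,0)^T$. In (10), take $z=(L,0,\dots,0)^T$, substitute $s=Le^{-t}$, and let $L\to\infty$. This gives

$$1\ge\theta\|w_o\|\int_0^\infty e^{\alpha_1s-s^2/2}\,ds=\theta\|w_o\|\frac{\Phi(\alpha_1)}{\phi(\alpha_1)}.$$

Thus (9) is at most $G_w$.

Conversely, use Lemma 1(c) with $\|w_o\|\,q(y)=L\min\{(y_1-a)_+,1\}$. By (8), each $y_j$ with $j>1$ has second moment $1$. Applied to functions of $y_1$, (8) is a first-order differential equation for the law of $y_1$. Its solution has density proportional to

$$\exp\Big(-\frac{t^2}{2}-L\int_{-\infty}^t\min\{(s-a)_+,1\}\,ds\Big).$$

As $L\to\infty$, the second moment tends to that of a standard normal variable conditioned to lie below $a$. This equals $1-a\phi(a)/\Phi(a)$, and optimizing $a$ proves (b).

Part (c) is proved in Appendix B. ∎

### C. LEAKY FACTORS OF EITHER SIGN

Define a matrix $Z$ and a vector $m\ge0$ by

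$$Z_{jl}=\frac{2\sqrt{\lambda_j\lambda_l}}{\lambda_j+\lambda_l},\qquad m_j(Zm)_j=\frac{c_j^2}{\lambda_j}\quad(1\le j\le M).\tag{11}$$

The matrix $Z$ is positive semidefinite, since it is the Gram matrix of the functions $\sqrt{2\lambda_j}\,e^{-\lambda_jt}$ on $t>0$.

The vector $m$ exists and is unique. Indeed, (11) forces $m_j=0$ exactly when $c_j=0$. On the other coordinates, it is the stationarity condition of

$$\tfrac12m^TZm-\sum_j(c_j^2/\lambda_j)\ln m_j,$$

which is strictly convex and tends to infinity at the boundary of the positive orthant and at infinity. Put

$$G(R,w_o)=\sum_j\frac{m_j}{(Zm)_j}.\tag{12}$$

**Theorem 2.** Let $\beta=0$.

(a) $J_\pm=M-G(R,w_o)$.

(b) For fixed $R$, the maximum of $G(R,w_o)$ over $w_o\ne0$ equals the maximum of $1/(m^TZm)$ over probability vectors $m$.

(c) Let $G^*(\kappa)$ be the supremum of $G(R,w_o)$ over all $M$, all $w_o\neq0$, and all $R$ with eigenvalue spread $\kappa$. Then

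$$\frac{\ln\kappa}{2\pi}\le G^*(\kappa)\le\frac{\ln\kappa}{2\pi}+\frac32.$$

*Proof.* (a) Put $\ell_j=\sqrt{\lambda_j}\,m_j/c_j$ if $c_j>0$, and $\ell_j=0$ otherwise. By (11), $\|\ell\|^2=G$. Define the symmetric matrix

$$P_{jl}=\frac{\delta_{jl}-\ell_j\ell_l}{\lambda_j+\lambda_l}.$$

Then $RP+PR=I-\ell\ell^T$. Also, by (11),

$$(Pc)_j=\frac{c_j}{2\lambda_j}-\frac{\ell_j(Zm)_j}{2\sqrt{\lambda_j}}=0.$$

Lemma 1(a) therefore applies to $f=y^TPy$, and gives

$$\int\|y\|^2d\pi=M-G+\int(\ell^Ty)^2d\pi.\tag{13}$$

Hence $J\ge M-G$ for every rule.

For the converse, use Lemma 1(c) with $q(y)=L\tanh(\ell^Ty)$. Choose a positive definite diagonal matrix $D$ with $Dc=\ell$.

For $f=(y^TDy)^2$ we have $q\,c^T\nabla f\ge0$ and $\mathcal Lf\le C-\|y\|^4/C$. Thus (8) bounds $\int\|y\|^4d\pi$ independently of $L$. For $f=y^TDy$, (8) gives

$$L\int(\ell^Ty)\tanh(\ell^Ty)\,d\pi\le\operatorname{Tr}(RD).$$

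So $\ell^Ty\to0$ in probability as $L\to\infty$. By the fourth moment bound, the last term of (13) tends to zero.

(b) Every nonzero $m\ge0$ arises in (11) from some $w_o$, and (12) is unchanged when $m$ is scaled. Theorem 6.1 of [14], taken at orders $0$ and $2$, states the following. For a symmetric nonnegative matrix $Z$ with positive diagonal, the functions

$$\sum_{j:\,m_j>0}\frac{m_j}{(Zm)_j}\qquad\text{and}\qquad\frac1{m^TZm}$$

have the same maximum over probability vectors. This proves (b).

(c) Put $T=\ln\kappa$ and $t_j=\ln(\lambda_j/\lambda_{\min})\in[0,T]$. Then $Z_{jl}=\operatorname{sech}((t_j-t_l)/2)$. Let $\varpi$ be the measure $dt/(2\pi)$ on $[0,T]$, plus an atom of mass $1/2$ at each endpoint.

For $t\ge0$, put $\vartheta=2\arctan e^{-t/2}\in(0,\pi/2]$. Then $\operatorname{sech}(t/2)=\sin\vartheta$ and $\int_t^\infty\operatorname{sech}(s/2)\,ds=2\vartheta$. It follows that on $[0,T]$,

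$$W(t):=\int\operatorname{sech}\frac{t-s}2\,d\varpi(s)=1+\epsilon(t)+\epsilon(T-t),\qquad \epsilon(t)=\frac{\sin\vartheta}2-\frac\vartheta\pi.$$

Since $2\vartheta/\pi\le\sin\vartheta\le\vartheta$, we have $0\le\epsilon(t)\le0.19\operatorname{sech}(t/2)$. Also $\epsilon(0)=0$. Hence $W\ge1$, $W(0)\le1.19$, and

$$\int W\,d\varpi\le1+\frac T{2\pi}+0.38\,W(0)\le\frac T{2\pi}+\frac32.$$

The kernel is positive semidefinite. For any probability vector $m$, the Cauchy–Schwarz inequality gives

$$1\le\Big(\sum_jm_jW(t_j)\Big)^2\le (m^TZm)\int W\,d\varpi.$$

With (b), this proves the upper bound.

For the lower bound, let $T>0$, space the $t_j$ equally, and take $m$ uniform. As $M\to\infty$,

$$m^TZm\to\frac1{T^2}\int_0^T\!\!\int_0^T\operatorname{sech}\frac{t-s}2\,ds\,dt\le\frac{2\pi}T.\qquad∎$$

**Remark 2.** The colored input in [8] is autoregressive with pole $0.7$, so its covariance has $\kappa\le(1.7/0.3)^2$ and $G\le2.06$. Take this covariance, $M=128$ and no attractor. In the limit (4), no nonnegative rule gains $0.02$ dB over DLMS, and no rule of either sign gains $0.08$ dB.

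### D. EFFECT OF THE ZERO ATTRACTOR

**Theorem 3.** In Case II, for any fixed $\varepsilon\ge0$, the following statements hold.

(a) For $\theta\in\mathbb R$, the constant factor $\gamma_{k,i}=\theta\eta$ has $J$ equal to

$$J_c(\beta,\theta)=|S|+\big\|R_S^{-1}(\beta g[w_S]+\theta w_S)\big\|^2+(M-|S|)V(\beta).\tag{14}$$

(b) The optimal time-varying factors satisfy

$$J_\pm=\min_{\theta\in\mathbb R}J_c(\beta,\theta)-G(R_S,w_S),\qquad J_+\ge\min_{\theta\ge0}J_c(\beta,\theta)-G(R_S,w_S).$$

(c) If $R=I$, then $J_+\ge J_c(\beta,0)-G_w$.

*Proof.* Let $\bar y=\int y\,d\pi$.

(a) Apply (8) with $q\equiv\theta$. Linear functions give $\bar y=-\theta R_S^{-1}w_S$. The function $(y-\bar y)^TR_S^{-1}(y-\bar y)$ gives $\int\|y-\bar y\|^2d\pi=|S|$. Equality in (6) is then (14).

(b) For a general rule, Lemma 1(a) with linear functions shows that $\bar y=-\theta R_S^{-1}w_S$ for some real $\theta$. For a nonnegative rule, (7) identifies $\theta$ with the mass of $\nu$, so $\theta\ge0$.

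Construct $P$ and $\ell$ from $(R_S,w_S)$ as in Theorem 2. Lemma 1(a), applied to $(y-\bar y)^TP(y-\bar y)$, gives

$$\int\|y-\bar y\|^2d\pi\ge|S|-G(R_S,w_S).$$

Substitution in (6) proves both lower bounds.

For equality, let $\theta$ be the minimizer. Put $y'=y+\theta R_S^{-1}w_S$ and $q=\theta+L\tanh(\ell^Ty')$. In the variable $y'$, relation (8) is the one used in the proof of Theorem 2(a). Hence $\int\|y'\|^2d\pi\to|S|-G(R_S,w_S)$ as $L\to\infty$.

The mean of $y'$ is parallel to $R_S^{-1}w_S$. By the choice of $\theta$, this vector is orthogonal to $h+\theta R_S^{-1}w_S$. Thus

$$\int\|y-h\|^2d\pi=\int\|y'\|^2d\pi+\|h+\theta R_S^{-1}w_S\|^2,$$

which proves the equality.

(c) The proof of Theorem 1(b) gives $\int\|y\|^2d\pi\ge|S|-G_w$. Also $-h^T\bar y=\theta\beta\,g[w_S]^Tw_S\ge0$. Hence $\int\|y-h\|^2d\pi\ge|S|-G_w+\|h\|^2$, and (6) completes the proof. ∎

**Remark 3.** The analysis in [8] assumes white input and a positive leaky factor. In that setting, part (c) limits the first-order value of all nonnegative leakage, constant or not, to less than $0.295$ of one tap's error. For colored input, (14) allows another effect: the bias of the leakage can cancel the bias of the attractor.

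## IV. AN EXAMPLE WITH COLORED INPUT

We now show that this cancellation can give an unbounded gain.

**Theorem 4.** Let $\varepsilon=0$ and $M\ge5$. There are a Toeplitz covariance $R$ with $\kappa<2M$ and a system $w_o$ with four nonzero taps for which the following statements hold.

(a) Without the attractor, $J_+\ge M-\frac12$ and $J_\pm\ge M-4$.

(b) Without leakage, $J\ge M-\frac58$ for every choice of $\rho=\rho(\mu)\ge0$, of any order in $\mu$.

(c) With the constant positive factor $\gamma=\rho/\mu=(M/20)^{1/4}\eta$, we have $J\le4+18\sqrt M$.

*Proof.* Put $t=(1-1/M)/4$. Let the correlation be $1$ at lag $0$, $2t$ at lag $M-2$, $3t$ at lag $M-1$, and zero at the other lags. Take $S=\{1,2,M-1,M\}$. Then Case II holds with

$$R_S=\begin{bmatrix}1&0&2t&3t\\0&1&0&2t\\2t&0&1&0\\3t&2t&0&1\end{bmatrix},\qquad w_S=\begin{bmatrix}1\\-3\\3\\-1\end{bmatrix}.$$

The eigenvalues of $R_S$ are $1\pm4t$ and $1\pm t$. The vector $(2,1,-1,-2)^T$ has eigenvalue $1/M$. The vector $\operatorname{sign}[w_S]+w_S=(2,-4,4,-2)^T$ has eigenvalue $1+t$. Consequently,

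$$\|R_S^{-1}\operatorname{sign}[w_S]\|^2\ge\tfrac25M^2,\qquad\|R_S^{-1}(\operatorname{sign}[w_S]+w_S)\|^2\le40.$$

We also need two bounds on $V$. Let $Y$ have the density that defines $V(\beta)$. Integration by parts gives $1=V(\beta)+\beta E|Y|$. Thus $E|Y|\le1$ and $V(\beta)\ge1-\beta$. For $\beta>0$, the density is a Laplace density multiplied by a decreasing function of the modulus, so $V(\beta)\le2/\beta^2$.

(a) Use Theorems 1 and 2. At most four terms of (12) are nonzero, and each is at most $1$.

(b) Suppose that $\mathrm{MSD}=O(\mu)$ along a sequence $\mu\to0$. From (2),

$$E\bar w_n=-\sum_{i<n}\sum_kp_k\Big(\mu s_kR\,E[w_{k,i}-w_o]+\rho\, E\operatorname{sign}[w_{k,i}]\Big).$$

Take the first entry, divide by $n$, and let $n\to\infty$ through times at which $\mathrm{MSD}_n$ stays bounded. By Chebyshev's inequality, the averaged sign is $1-O(\mu)$. Hence $\rho=O(\mu^{3/2})$, and along a subsequence $\rho/(\mu\eta)\to\beta<\infty$. Now (14) gives

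$$J_c(\beta,0)\ge M-M\beta+\tfrac25M^2\beta^2\ge M-\tfrac58.$$

(c) By (14), $J_c(\beta,\beta)\le4+40\beta^2+2M/\beta^2$. Substitute $\beta^2=\sqrt{M/20}$. ∎

**Remark 4.** The ratio of $\gamma$ to $\rho$ in this example is matched to the system. The theorem shows that the combination proposed in [8] can be far better than either of its parts. It does not say that this is typical.

## V. CONCLUSIONS

We have bounded the first-order steady state gain of every bounded causal leaky factor, for independent Gaussian regressors. Without the attractor, nonnegative leakage saves at most half of one tap's error. Leakage of either sign saves at best $G(R,w_o)$, which is at most logarithmic in the eigenvalue spread. With the attractor, in the block model of Case II, any saving beyond $G(R_S,w_S)$ is already available to a constant factor. That saving can be almost the whole MSD.

The best constant in Theorem 1(a) lies between $(\ln2)/2$ and $1/2$, and we have not determined it. The results do not cover transients, an attractor under general input correlation, or effects of higher order in $\mu$, which matter when the MSD is comparable to $\|w_o\|^2$.

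## APPENDIX A: PROOF OF LEMMA 1

All limits are taken along the given sequence $\mu\to0$, passing to subsequences as needed.

*1) The centroid recursion.* Since $\mathrm{MSD}<\infty$, we have $\liminf_n\mathrm{MSD}_n<\infty$. We can therefore choose $n=n(\mu)$ with

$$\frac1n\sum_{i<n}\mathrm{MSD}_i\le\mathrm{MSD}+\mu^2,\qquad1+\mathrm{MSD}_0+\mathrm{MSD}_n\le n\mu^3.\tag{15}$$

Let $\mathbb A$ denote expectation followed by averaging over $1\le i\le n$. Unless indicated otherwise, states are evaluated at time $i-1$, and data and leaky factors at time $i$. Put $\|\cdot\|_*=(\mathbb A\|\cdot\|^2)^{1/2}$.

By (2), the increments $\varphi_{k,i}-w_{k,i-1}$ are $O(\mu)$ in this norm. The differences $w_k-\bar w$ are their convolution with the matrices $(\Gamma^T)^j-\mathbf 1p^T$, which decay geometrically. Hence

$$\|w_k-\bar w\|_*=O(\mu),\qquad\mathbb A\|x\|^2=\frac1{n\eta^2}\sum_{i<n}\mathrm{MSD}_i+o(1)\le J^*+o(1).\tag{16}$$

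Put $\bar\gamma_i=\sum_kp_k\gamma_{k,i}$ and $\bar g=\sum_kp_kg[w_k]$. Averaging (2) with the weights $p_k$ gives

$$x_i-x_{i-1}=-\mu\big(Rx+\beta\bar g+\bar\gamma(w_o/\eta+x)\big)+\sqrt{2\mu}\,\xi+\mu\zeta+\mu r,\tag{17}$$

where

$$\begin{aligned}\xi&=\frac{\sqrt{\mu/2}}\eta\sum_kp_ku_k^Tv_k,\\ \zeta&=\frac1\eta\sum_kp_k(s_kR-u_k^Tu_k)(w_k-w_o),\\ r&=-\frac1\eta\sum_kp_k(s_kR+\gamma_kI)(w_k-\bar w)+\Big(\beta-\frac\rho{\mu\eta}\Big)\bar g.\end{aligned}$$

The vectors $\xi_i$ are i.i.d. and centered, with covariance $R$ and a law that does not depend on $\mu$. The vectors $\zeta_i$ are martingale differences. By (16), $\|\zeta\|_*=O(1)$ and $\|r\|_*=o(1)$.

*2) A balance relation.* Let $f$ be smooth, with bounded second and third derivatives. By (15), $\mathbb A[f(x_i)-f(x_{i-1})]=O(\mu^2)$.

Write the increment (17) as $\Delta=\Delta'+\Delta''$, where $\Delta'=\sqrt{2\mu}\,\xi-\mu\bar\gamma w_o/\eta$. Then

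$$\|\Delta'\|\le C\sqrt\mu\,(1+\|\xi\|),\qquad\|\Delta''\|_*=O(\mu).$$

The remainder of the second-order Taylor expansion is at most a constant times

$$\min\{\|\Delta\|^2,\|\Delta\|^3\}\le8\|\Delta'\|^3+4\|\Delta''\|^2.$$

Its average is $O(\mu^{3/2})$, as is the average of the quadratic terms that contain $\Delta''$. The terms linear in $\xi$ and $\zeta$ in the first-order part have mean zero. Dividing by $\mu$, we obtain

$$\mathbb A\Big[\operatorname{Tr}(R\nabla^2f)-\big(Rx+\beta\bar g+\bar\gamma(w_o/\eta+x)\big)^T\nabla f\Big]=O\big(\|\bar\gamma\|_*\sup\|\nabla^2f\,w_o\|\big)+o(1).\tag{18}$$

The first error term accounts for the part of $\Delta'$ that contains $\bar\gamma$, including its dependence on the current data. Every term of (18) other than the one containing $1/\eta$ is $O(1)$. Hence

$$\mathbb A[\bar\gamma\,w_o^T\nabla f]=O(\eta).\tag{19}$$

Now let $\psi$ be smooth and bounded, with bounded derivatives up to order three and with $w_o^T\nabla\psi=0$. Put $t=w_o^Tx/\|w_o\|^2$. Applying (19) to $L\tanh(t/L)\psi$ gives $\mathbb A[\bar\gamma\psi\operatorname{sech}^2(t/L)]\to0$. Since $1-\operatorname{sech}^2(t/L)\le t^2/L^2$ and $L$ is arbitrary,

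$$\mathbb A[\bar\gamma\psi]\to0.\tag{20}$$

*3) The taps in $S$.* By (16), the law of $x$ under $\mathbb A$ has a weak limit with second moment at most $J^*$. Let $\pi$ be the corresponding law of $y$.

In Case II, $|g(t)-g(w_o(j))|\le C|t-w_o(j)|$ for $j\in S$ and all $t$, so $\|\bar g_S-g[w_S]\|_*\to0$. In Case I, $\beta=0$. In both cases, for a function $f$ of $y$, the left side of (18) equals

$$\mathbb A\big[\mathcal Lf-\bar\gamma(w_S/\eta+y-h)^T\nabla f\big]+o(1).\tag{21}$$

Fix a smooth, compactly supported cutoff $0\le\chi\le1$ that equals $1$ on the unit ball.

For (a), let $y_\perp$ be the projection of $y$ orthogonal to $w_S$. First take a smooth, compactly supported function $f$ of $y_\perp$. Relations (18) and (21), together with (20) for $\psi=(y-h)^T\nabla f$, give $\mathbb A[\mathcal Lf]\to0$. The function $\mathcal Lf$ grows at most linearly, so $\int\mathcal Lf\,d\pi=0$.

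For a polynomial $f$ as in (a), apply this to $f\chi(y_\perp/L)$ and let $L\to\infty$. The integrands are dominated by $C(1+\|y\|^2)$, so (a) follows.

For (b), apply (19) to $(w_S^Ty)\sqrt{1+\|y\|^2}$. Its derivative along $w_S$ is at least $\|w_S\|^2\sqrt{1+\|y\|^2}$. Since $\bar\gamma\ge0$,

$$\mathbb A\big[\bar\gamma\sqrt{1+\|y\|^2}\big]=O(\eta).$$

Thus $\|\bar\gamma\|_*^2\le K\,\mathbb A\bar\gamma\to0$. Moreover, the measures $\eta^{-1}\mathbb A[\bar\gamma\,\delta_y]$ have bounded masses and first moments. Let $\nu$ be a weak limit. Then (18) and (21) give (7) for smooth, compactly supported $f$.

Suppose now that $\|\nabla f\|\le C(1+\|y\|)$, and apply (7) to $f\chi(y/L)$. The terms that contain derivatives of $\chi$ vanish for $\|y\|<L$. They are bounded by $C(1+\|y\|^2)$ on the left and by $C(1+\|y\|)$ on the right. Hence

$$\lim_{L\to\infty}\int\chi(y/L)\,\mathcal Lf\,d\pi=\int w_S^T\nabla f\,d\nu.$$

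Both assertions of (b) follow.

*4) The taps outside $S$.* Let $j\notin S$ in Case II, and write $t=x(j)$. Take $f=f(t)$ with $f'$ smooth, odd and compactly supported. By (18) and (20),

$$\mathbb A\big[f''-(t+\beta\bar g(j))f'\big]\to0.$$

We have $|f'(t)|\le C|t|$ and

$$|t|\,\big|g(w_k(j))-\operatorname{sign}t\big|\le\frac{2|w_k(j)-\bar w(j)|}{\eta}+\varepsilon|w_k(j)|\,|t|.$$

The average of the right side tends to zero by (16). We may therefore replace $\bar g(j)$ by $\operatorname{sign}t$. The function $f'(t)\operatorname{sign}t$ is continuous, so the limit law $\pi_j$ of $|t|$ satisfies

$$\int_{[0,\infty)}\big(f''(t)-(t+\beta)f'(t)\big)\,d\pi_j=0.$$

Choices of $f'$ that vanish near zero show that, on $(0,\infty)$, $\pi_j$ has a density proportional to $e^{-t^2/2-\beta t}$. This density contributes zero to the integral for every admissible $f'$. A choice with $f''(0)\ne0$ then excludes an atom at zero. Thus $\pi_j$ has second moment $V(\beta)$, which proves (6).

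*5) Small leaky factors.* Let $|\gamma_{k,i}|\le C\eta$, and write $e=w_{k,i-1}-w_o$. Then

$$\varphi_{k,i}-w_o=(I-\mu s_kR)e+\mu e'+e''.$$

Given the past, $e'$ is centered and has fourth moment at most $C(1+\|e\|^4)$. Also $\|e''\|\le C\mu^{3/2}(1+\|e\|)$. Expanding the fourth power and using Young's inequality gives, for small $\mu$,

$$E\|\varphi_{k,i}-w_o\|^4\le(1-\mu/C)\,E\|e\|^4+C\mu^3.$$

By convexity, the combination step does not increase the largest fourth moment over the nodes. Hence $\limsup_i\max_kE\|w_{k,i}-w_o\|^4=O(\mu^2)$, and in particular $\mathrm{MSD}=O(\mu)$.

We can now choose $n$ in (15) so that, in addition, the average is within $\mu^2$ of $\mathrm{MSD}$ and $\mathbb A\|x\|^4=O(1)$. Then $\mathbb A\|x\|^2\to J^*$. Uniform integrability gives equality in (6), and $\pi$ has a finite fourth moment.

Finally, let $\gamma_{k,i}=\eta q(y_{i-1})$. Then (18) and (21) give (8) for compactly supported $f$. The cutoff argument of step 3, now dominated by $C(1+\|y\|^4)$, extends (8) as stated. ∎

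## APPENDIX B: PROOF OF THEOREM 1(c)

*1) A rule driven by the noise.* Let $x_0^0=0$ and $x_i^0=(I-\mu R)x^0_{i-1}+\sqrt{2\mu}\,\xi_i$. This process can be computed from the data and $w_o$. Take $\gamma_{k,i}=\eta\,q(x_{i-1}^0)$, where $q\ge0$ is bounded and continuous, and put

$$x_i^1=\mu\sum_{l<i}(I-\mu R)^{i-1-l}c\;q(x_l^0).$$

Step 5 of Appendix A applies, so $\mathrm{MSD}/\eta^2=\mathbb A\|x\|^2+o(1)$.

By (17), $x-x^0+x^1$ is the output of the filter with matrix $I-\mu R$, initial state $x_0$ and input $\mu(\zeta+r-\bar\gamma x)$. In the norm $\|\cdot\|_*$, the initial state contributes $O(\sqrt\mu)$ by (15). The martingale input $\zeta$ contributes $O(\sqrt\mu)$, and the remaining input contributes $o(1)$. Thus $\|x-x^0+x^1\|_*\to0$.

Let $X_t$ be the stationary Ornstein–Uhlenbeck process with generator $\mathcal L$. Then $X=X_0$ is standard normal. By the Lindeberg theorem, $(x^0_{i-\lfloor t/\mu\rfloor},x_i^0)$ converges in law to $(X_0,X_t)$ as $\mu\to0$ and $\mu i\to\infty$. Also $\mathbb A\|x^0\|^2\to M$. Since $q$ is bounded, expanding $\|x^0-x^1\|^2$ gives

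$$M-J=\sum_j\Big(b_jE[q(X)X(j)]-b_j^2\int_0^\infty\lambda_je^{-\lambda_jt}E[q(X_0)q(X_t)]\,dt\Big).$$

*2) Separated eigenvalues.* Let $\hat q_\tau$ be the coefficients of $q$ in the orthonormal Hermite basis, indexed by multi-indices $\tau$. The last integral equals

$$\sum_\tau\hat q_\tau^{\,2}\,\frac{\lambda_j}{\lambda_j+\sum_l\tau_l\lambda_l}.$$

Choose $\lambda_j=Q^j$ and $c_j=\lambda_j/\sqrt M$, and let $Q\to\infty$. The fraction tends to zero if $\tau_l>0$ for some $l>j$, and it is always at most $1$. Hence the supremum of $M-J_+$ over all problems is at least

$$\frac1{\sqrt M}\sum_jE[qX(j)]-\frac1M\sum_jE\Big[E[q\mid X(1),\dots,X(j)]^2\Big].\tag{22}$$

This expression is continuous in $q\in L^2$. We may therefore use any nonnegative, square-integrable $q$.

*3) The choice of $q$.* Let $B$ be a standard Brownian motion on $[0,1]$, and realize $X(j)=\sqrt M\,(B_{j/M}-B_{(j-1)/M})$.

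Let $\Psi$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$, and affine on $[1,\infty)$. Define

$$H(t,y)=-\ln E\,e^{-\Psi(y+B_{1-t})}.$$

Then $H_t+\frac12H_{yy}=\frac12H_y^2$, and both $H_y$ and $H_{yy}$ are bounded. Let $Y$ solve

$$dY_t=dB_t-U_t\,dt,\qquad U_t=H_y(t,Y_t),\qquad Y_0=0.$$

By Itô's formula, $U$ is a bounded martingale with $U_1=\Psi'(Y_1)\ge0$, and

$$H(0,0)=E\Psi(Y_1)+\frac12\int_0^1EU_t^2\,dt.$$

Convexity gives $y\Psi'(y)\ge\Psi(y)$. Since $B_1=Y_1+\int_0^1U_t\,dt$, it follows that

$$E[U_1B_1]\ge E\Psi(Y_1)+\int_0^1EU_t^2\,dt.$$

Take $q=\frac12E[U_1\mid X]\ge0$. By conditional Jensen's inequality, (22) is at least

$$\frac12E[U_1B_1]-\frac1{4M}\sum_jEU_{j/M}^2.$$

As $M\to\infty$, this tends to

$$\frac12E[U_1B_1]-\frac14\int_0^1EU_t^2\,dt\ge\frac12H(0,0).$$

Finally, replace $\Psi$ by $L\Psi$ and let $L\to\infty$. Then $H(0,0)\to-\ln P(B_1\le0)=\ln2$. ∎
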